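# Elastic Reserves: A 0.57-Approximation for Adaptive Seeding of Monotone Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive seeding one budget pays for two stages. We first select accessible nodes of a network, then observe which of their neighbors become available, and finally select among those neighbors to maximize a monotone submodular function. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer gave a $((1-1/e)^2-\epsilon)$-approximation, where $(1-1/e)^2\approx0.3996$. No ratio above $1-1/e\approx0.632$ is possible unless P = NP.

We give a randomized polynomial-time $0.57$-approximation in the same model. It uses only value queries, allows arbitrary probabilities, and respects the budget in every realization. The main tool is a *reserve*: a random set of second-stage nodes that needs few first-stage nodes and is independent of the realization to which the rest of the policy adapts. The reserve substitutes for the large groups of siblings that an optimal policy occasionally selects, and it shrinks when the policy finds such a group itself.

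## 1 Introduction

Influence maximization asks for a small set of early adopters who will spread a product or an idea through a social network [9]. A campaign can often approach only a limited set of users, whose friends may be far more influential than they are. Seeman and Singer [15] proposed spending part of the budget on the accessible users and the rest on those friends who respond. The first decision is then made before we know which options it will open.

**The adaptive seeding model.** We are given a set $X$ of *parents*, their neighbors $\mathcal N(X)$, a probability $p_j$ for each $j\in\mathcal N(X)$, a budget $k$, and a value oracle for $f:2^{\mathcal N(X)}\to\mathbb R_+$. The *realization* contains each $j$ independently with probability $p_j$. A policy selects $S\subseteq X$, observes the realization on $\mathcal N(S)$, and seeds a set $T\subseteq\mathcal N(S)$ of realized nodes with $|S|+|T|\le k$. Its value is $\mathbb E f(T)$, and $\mathrm{OPT}$ is the largest value of a policy. We write $n=|X|+|\mathcal N(X)|$ and assume $k\le n$.

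**Submodularity.** Let $f_T(A)=f(T\cup A)-f(T)$. We assume that $f(\emptyset)=0$, that $f$ is monotone, and that $f$ is submodular, so $f_T(A)$ is nonincreasing in $T$. Summing marginals in a fixed order gives a standard fact. If a random subset $T'$ of $T$ contains each element with probability at least $\lambda$, then
$$\mathbb E f(T')\ge\lambda f(T).\tag{1}$$

**The limits of local adaptivity.** The best published ratio we know of is $(1-1/e)^2-\epsilon$, due to Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer [1]. Their *locally-adaptive* policies are built from blocks of constant size. Choosing blocks greedily costs one factor of $1-1/e$, and comparing such policies with unrestricted ones costs the other.

They also give an instance on which locally-adaptive policies obtain only about $0.853\,\mathrm{OPT}$. Sharpening the second factor therefore cannot raise the product above $0.54$. In that instance the optimum moves most of its budget to one parent, whose identity depends on the realization.

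> *How well can an efficient algorithm compete with a policy that moves large amounts of budget between parents?*

### 1.1 Warm up: a reserve and small blocks

The following informal calculation explains the approach and is not used in the proofs. Fix a realization, and let $V$ be the value of the optimal second-stage set. Write this set as $A\cup L$, where $A$ comes in small groups of siblings and $L$ in large ones. Small groups can be found by enumeration, so the difficulty is $L$.

Let $Y_r$ be a random set of intensity $r$, independent of the realization, such that we can afford $Y_1$. Put $F(r)=\mathbb Ef(Y_r)$ and $W(r)=\mathbb Ef(Y_r\cup A)$. Since $L$ has few parents, local search can make the marginal value of $L$ at most $F'(r)$, on a weighted average over $r$. On that average,
$$V\le W(r)+F'(r).$$
Integrate with weight $\nu=1/e+m$ on $[0,1]$ and $\nu=m$ on $[1,\ell]$, and use $F(\ell)\le W(\ell)$. This gives
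$$(1/e+m\ell)\,V\le F(1)/e+\int_0^\ell\nu W+mW(\ell).$$
The function $W$ is concave. For $m\approx0.072$ and $\ell\approx2.67$, Jensen's inequality bounds the right side by $F(1)/e+(1-1/e)W(1)$. This is what a greedy choice of small blocks collects on top of $Y_1$, and the left side is about $0.56V$. The calculation uses intensities $r>1$, although the policy could never afford them.

### 1.2 Synopsis

To go further, we let the policy buy a greedy portion of each large group directly. One such purchase may take a constant fraction of the budget, so the total cost is not concentrated. We pay for large purchases by thinning the reserve. When the reserve is small, we thin the small blocks as well. The random amount of thinning is built into the objective, and online learning coordinates the two stages.

### 1.3 Results

- **Non-adaptive reserves.** In Section 2 we compute a reserve and a price for each of a constant number of budgets, using only $\epsilon k$ parents. Up to a small error, the price bounds the marginal value per node of the optimum's large groups.
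- **Main result: a $0.57$-approximation.** In Section 3 we combine reserves with blocks of unbounded size to obtain a $0.57$-approximation for every monotone submodular function. The running time is a polynomial of large constant degree. We do not determine the optimal ratio.

### 1.4 Related work

**Adaptive seeding.** Seeman and Singer [15] gave a constant-factor approximation for the triggering model. Horel and Singer [8] developed scalable algorithms, and Rubinstein, Seeman and Singer [14] studied non-uniform costs. The closest work is [1], from which we take the enumeration of small blocks separately in each realization.

**Submodular functions.** Under a cardinality constraint the greedy algorithm achieves $1-1/e$ [11]. This is optimal unless P = NP [5], and the hardness carries over to adaptive seeding. Our potential and our exponential weights follow the non-oblivious method of Filmus and Ward [6], in the continuous form of Zhang et al. [17]. Descending thresholds appear in [2]. Our use of correlation inequalities in rounding follows the analysis of contention resolution schemes [4].

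**Stochastic and online optimization.** Two-stage submodular maximization [3, 12] also restricts a ground set before the scenario is known, but there each first-stage choice makes only one element available. We use Hedge [7] and the online greedy algorithm of Streeter and Golovin [16]. Placing a learner at every decision point is the idea of counterfactual regret minimization [18]. Reductions from submodular to online linear optimization through surrogate payoffs are developed in [13].

## 2 Non-adaptive reserves

Fix a sufficiently small constant $\epsilon$ with $1/\epsilon$ an integer. Constants in $O(\cdot)$ do not depend on $\epsilon$, and constants in $O_\epsilon(\cdot)$ may. If $k=O_\epsilon(1)$, we try all first-stage sets with a greedy second stage and obtain the ratio $1-1/e-\epsilon$. We therefore assume that $k$ is large in terms of $\epsilon$.

Let $S^*$ be an optimal first-stage set, and partition $\mathcal N(S^*)$ into sets $N_i\subseteq\mathcal N(i)$ for $i\in S^*$. We guess $|S^*|$, guess $\mathrm{OPT}$ within a factor of two, and scale $f$ so that $1/2\le\mathrm{OPT}\le1$. Put
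$$\sigma=|S^*|+\epsilon k,\qquad t=k-|S^*|+\epsilon k,$$
so that $\epsilon k\le t\le2k$. In this section we treat expectations as exactly computable. Appendix A lists the probabilistic tools we use, and Appendix B handles guessing and sampling errors.

**Two realizations from one.** A policy can sample the states of unobserved nodes, so it may act as if it saw the whole realization. Inside the realization it can generate two *independent* product sets $R^0$ and $R$, containing $j$ with probabilities $\epsilon p_j$ and $(1-\epsilon)p_j$. This is possible because their union contains $j$ with probability at most $p_j$. The reserve will be drawn from $R^0$, and all other choices will depend on $R$.

Let $T^*(R)$ be a best subset of $R\cap\mathcal N(S^*)$ of size at most $t-\epsilon k$, and let $V(R)=f(T^*(R))$. By (1),
$$\mathbb E\,V(R)\ge(1-\epsilon)\mathrm{OPT}.\tag{2}$$

**Random sets.** For a vector $y\ge0$, let $|y|=\sum_jy_j$. Let $Y(y)$ contain each $j$ independently with probability $1-e^{-y_j}$, so that it is the support of a Poisson process of intensity $y$. The function $F(y)=\mathbb Ef(Y(y))$ satisfies $\partial_jF(y)=\mathbb Ef_{Y(y)}(j)$. Its gradient is thus nonnegative and nonincreasing, and $F$ is concave along nonnegative directions.

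**Lemma 2.1.** *(a) A policy that ignores the budget, selects $S$, and seeds at most $7k$ nodes has value $O(1+|S|/k)$.*

*(b) If $y\le p$, $|y|\le3k$, and $y$ is supported on the neighbors of at most $k$ parents, then $F(y)=O(1)$.*

*Proof.* For (a), cut $S$ into $O(1+|S|/k)$ parts of size at most $k/2$. Assign each seed to a part containing one of its parents, and cut the seeds of each part into $O(1)$ groups of size at most $k/2$. Each group defines a feasible policy, and $f$ is subadditive.

For (b), $Y(y)$ can be generated inside the realization. By Markov's inequality and Lemma A.1, at least half of $F(y)$ comes from outcomes with at most $6k+1$ Poisson points. Now apply (a). ∎

### 2.1 Schedules for giving up budget

Set $\beta=1/6$ and $\kappa=0.1535$, so that $\kappa<1-e^{-\beta}$. A reserve has a budget $B\in\mathcal B=\{\epsilon t,2\epsilon t,\dots,t\}$.

When large purchases create a *load* $z\in[0,1]$, the policy will scale the reserve by $1-z$ and keep each small block with probability $s(z)$. The budget $B$ determines the function $s$ and a grid size $h$:

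- **Schedule I**, used when $B\ge2t/3$, has $s(z)=1$ and $h=4$.
- **Schedule II**, used when $B<2t/3$, has $s(z)=1-z$ and $h=6$.

The load will be compared with $\mathrm{Pois}(2/3)/h$. Accordingly, let $\omega_v=\Pr[\mathrm{Pois}(2/3)=v]$ for $v=0,1,2$, and let
$$\omega_3=\Pr[\mathrm{Pois}(2/3)\ge3]-\frac{\mathbb E(\mathrm{Pois}(2/3)-3)_+}{h-3}.$$
For $v=0,1,2,3$ define
$$r_v=1-v/h,\qquad s_v=s(v/h),\qquad\alpha_v=\omega_ve^{-s_v},\qquad\gamma_v=\omega_v(e^{-\kappa}-e^{-s_v}).$$
Next, put
$$a=\sum_v(\gamma_v-\alpha_vr_v),\qquad b=\sum_v\Big(\gamma_vr_v-\frac{\alpha_vr_v^2}2\Big),\qquad m=\sqrt{a^2+b^2}-b,\qquad\ell=\frac am-1.$$
The weight function is
$$\nu(r)=m+\sum_{v:\,r_v>r}\alpha_v\qquad(0\le r\le\ell).$$
We have $(\omega_0,\omega_1,\omega_2)\approx(0.51342,\,0.34228,\,0.11409)$. Direct evaluation gives the following rounded values.

| | Schedule I | Schedule II |
|---|---|---|
| $\omega_3$ | 0.0246 | 0.0284 |
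| $\sum_v\omega_v$ | 0.99443 | 0.99814 |
| $\sum_v\alpha_v$ | 0.36583 | 0.41341 |
| $a$ | 0.18053 | 0.08222 |
| $b$ | 0.27280 | 0.24066 |
| $m$ | 0.05432 | 0.01366 |
| $\ell$ | 2.32 | 5.02 |
| $m+\alpha_0$ | 0.2432 | 0.2025 |
| $\sum_{v\ge1}\gamma_v/(4r_v)$ | 0.0959 | 0.0617 |

In particular $0<\nu\le1$ and $1<\ell<6$.

**Lemma 2.2.** *For either schedule and every continuous concave function $W$ on $[0,\ell]$,*
$$\int_0^\ell\nu(r)W(r)\,dr+mW(\ell)\le\sum_v\gamma_vW(r_v).$$
*Moreover, $\rho:=(1-e^{-\kappa})\sum_v\omega_v+\int_0^\ell\nu$ is at least $0.571$.*

*Proof.* Let $\lambda$ be the measure with density $\nu$ and an additional atom $m$ at $\ell$. Let $\lambda'$ have an atom $\gamma_v$ at each $r_v$. The definitions give $m(\ell+1)=a$ and $m(\ell^2/2+\ell)=b$, so $\lambda$ and $\lambda'$ have equal masses and equal first moments.

Every continuous concave function is a uniform limit of affine functions minus nonnegative combinations of the functions $r\mapsto(w-r)_+$. It therefore suffices to show that
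$$\int(w-r)_+\,d\lambda\ge\int(w-r)_+\,d\lambda'\qquad\text{for all }w\ge0.$$
For $w\ge1$ the right side equals $\int(w-r)\,d\lambda'=\int(w-r)\,d\lambda$, and the inequality follows. For $w\le1$ the left side is at least $(m+\alpha_0)w^2/2\ge0.1w^2$. Since $(w-r)_+\le w^2/(4r)$, the right side is at most $w^2\sum_{v\ge1}\gamma_v/(4r_v)\le0.1w^2$.

Finally, $\int_0^\ell\nu=\sum_v\gamma_v-m$. Hence $\rho=\sum_v\omega_v-\sum_v\alpha_v-m$, which exceeds $0.574$ for Schedule I and $0.571$ for Schedule II. ∎

### 2.2 Finding a reserve

Fix $B\in\mathcal B$ and its schedule. Define
$$\Phi(y)=\int_\epsilon^\ell\frac{\nu(r)}rF(ry)\,dr,\qquad G(y)=\sum_v\alpha_vF(r_vy)+mF(\ell y),$$
$$\Lambda_y(L)=\int_\epsilon^\ell\nu(r)\,\mathbb Ef_{Y(ry)}(L)\,dr.$$
The quantity $\Lambda_y(L)$ is subadditive in $L$ and nonincreasing in $y$, and $\partial_j\Phi(y)=\Lambda_y(\{j\})$. Also
$$\langle y,\nabla\Phi(y)\rangle=\int_\epsilon^\ell\nu(r)\frac d{dr}F(ry)\,dr\le G(y).$$
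Since $G$ is monotone, integrating along the ray through $y$ gives
$$\Phi(y)-\Phi\big(y/(1+\epsilon)\big)\le\epsilon\,G(y).\tag{3}$$

**Lemma 2.3.** *Let $K=3\epsilon^{-8}$. In polynomial time we can find a set $S_0$ of at most $\epsilon k$ parents and, for each $B\in\mathcal B$, a vector $y^B$ and a price $0<\pi_B\le2\epsilon^{-4}/k$, with the following properties.*

*(a) The vector $y^B$ is supported on $\mathcal N(S_0)$, and it satisfies $y^B\le\epsilon p$ and $|y^B|\le(1+\epsilon)B$.*

*(b) $\pi_BB\le G(y^B)+4\epsilon$.*

*(c) There are numbers $\eta_j\in\{0\}\cup[\epsilon/k,\infty)$ with $\sum_jp_j\eta_j\le K$ such that, for all $B\in\mathcal B$, $i\in S^*$ and $L\subseteq N_i$,*
$$\Lambda_{y^B}(L)\le\pi_B|L|+K/k+\sum_{j\in L}\eta_j.$$

*Proof.* We treat each $B$ separately. The *extension* $\zeta$ of $y$ at parent $i$ and price $\pi$ is obtained by scanning $\mathcal N(i)$ once, raising each coordinate while it is below $\epsilon p_j$ and $\partial_j\Phi>\pi$. Since the gradient is nonincreasing, every $j\in\mathcal N(i)$ then satisfies
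$$y_j+\zeta_j=\epsilon p_j\quad\text{or}\quad\partial_j\Phi(y+\zeta)\le\pi.\tag{4}$$
An extension, or any initial part of it, raises $\Phi$ by at least $\pi$ times the mass added. Call it *useful* if it raises $\Phi$ by at least $\Gamma/k$, where $\Gamma=2\epsilon^{-6}$.

Starting from $y=0$, repeat the following round.

1. Lower the price from $2\epsilon^{-4}/k$ to $\epsilon/k$ in steps of $\epsilon/k$. At each price, apply useful extensions until none remains, at which point the price is *completed*. Stop early, truncating the current extension, as soon as the mass added in this round reaches $\epsilon B$.
2. Let $y^+$ be the resulting vector and $\pi$ the last completed price. If $\pi B\le G(y^+)+4\epsilon$, output $y^B=y^+$ and $\pi_B=\pi$. Otherwise start a new round from $y^+/(1+\epsilon)$.

Every round starts with $|y|\le B$. As long as at most $k$ extensions have been applied, Lemma 2.1 and the bound $F(ry)\le\max(1,r)F(y)$ give $\Phi(y)=O(\log(1/\epsilon))\le1/\epsilon$. The highest price is therefore always completed, because adding mass $\epsilon B\ge\epsilon^3k$ at that price would gain at least $2/\epsilon$.

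Step 1 raises $\Phi$ by at least $(\pi-\epsilon/k)\epsilon B$. Indeed, either it adds mass $\epsilon B$ at prices at least $\pi-\epsilon/k$, or $\pi=\epsilon/k$. If the test in Step 2 fails, this gain exceeds $\epsilon(G(y^+)+2\epsilon)$. By (3), the whole round then raises $\Phi$ by at least $2\epsilon^2$.

Thus there are at most $\epsilon^{-3}$ rounds, each with at most $k/(\epsilon\Gamma)+1$ extensions. The total is at most $\epsilon^2k/2+\epsilon^{-3}\le\epsilon^2k$, so the bound on $\Phi$ holds throughout. Let $S_0$ consist of the parents of the applied extensions, over all $1/\epsilon$ budgets. This proves (a) and (b).

For (c), let $y'\le y^B$ be the vector at the moment when $\pi_B$ was completed in the last round. Let $\zeta^i$ be its extension at $i\in S^*$ and price $\pi_B$. This extension is not useful. For $j\in N_i$, set $\eta_j^B=\partial_j\Phi(y'+\zeta^i)$ if this number exceeds $\pi_B$, and $\eta_j^B=0$ otherwise. For $L\subseteq N_i$, submodularity gives
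$$\mathbb Ef_{Y(ry')}(L)\le F(ry'+r\zeta^i)-F(ry')+\sum_{j\in L}\partial_jF(ry'+r\zeta^i).$$
Integrating against $\nu$ and using $r\le6$, we obtain
$$\Lambda_{y^B}(L)\le\Lambda_{y'}(L)\le6\Gamma/k+\pi_B|L|+\sum_{j\in L}\eta_j^B.$$
By (4) and concavity,
$$\epsilon\sum_jp_j\eta_j^B\le\langle y',\nabla\Phi(y')\rangle+\sum_{i\in S^*}\langle\zeta^i,\nabla\Phi(y'+\zeta^i)\rangle\le\frac1\epsilon+\Gamma.$$
The numbers $\eta_j=\sum_B\eta_j^B$ satisfy (c). ∎

### 2.3 Decomposing the optimal policy

The nodes with $\eta_j>0$ may be underpriced. The next lemma places almost all of their contribution in sets of constant size.

**Lemma 2.4.** *There are a constant $d\ge1/\epsilon$, depending only on $\epsilon$, and a partition of $\mathcal N(S^*)$ into at most $\sigma$ cells, each contained in some $N_i$, with the following property. For every $R$, each set $T_c^*=T^*(R)\cap c$ has a partition $A_c\cup L_c$ such that:*

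- *if $|T_c^*|\le d$ (a small cell), then $L_c=\emptyset$;*
- *if $|T_c^*|>d$ (a large cell), then $|A_c|\le\epsilon d$;*
- *the set $L=\bigcup_cL_c$ satisfies $\Lambda_{y^B}(L)\le\pi_B|L|+\xi(R)$ for all $B\in\mathcal B$, where $\xi\ge0$ and $\mathbb E\,\xi(R)\le\epsilon$.*

*Proof.* Let $J=\{j:\eta_j>0\}$, so that $\sum_{j\in J}p_j\le Kk/\epsilon$. Scan each $N_i$, and close the current cell whenever the probabilities of its nodes in $J$ sum to at least $K/\epsilon^2$. This produces at most $\epsilon k$ closed cells and $|S^*|$ leftover cells. In each cell that sum is at most $K/\epsilon^2+1$.

For a large cell, let $A_c=T_c^*\cap J$ if $|R\cap J\cap c|\le\epsilon d$, and let $A_c=\emptyset$ otherwise. At most $k/d$ cells are large. Subadditivity and Lemma 2.3(c) therefore give the required inequality with
$$\xi(R)=K/d+\sum_{j\in L}\eta_j.$$
A node $j\in J\cap c$ lies in $L$ only if $j\in R$ and $|R\cap J\cap c|>\epsilon d$. By independence and Markov's inequality, this has probability at most $p_j(K/\epsilon^2+2)/(\epsilon d)$. Hence
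$$\mathbb E\,\xi\le\frac Kd+\frac{K(K/\epsilon^2+2)}{\epsilon d},$$
which is at most $\epsilon$ for $d=\epsilon^{-21}$. ∎

## 3 Approximation via elastic reserves

We now turn the reserves into a policy.

**Theorem 3.1.** *There is a randomized polynomial-time algorithm that, given an adaptive seeding instance and a value oracle for a monotone submodular function, returns a policy of expected value at least $0.57\,\mathrm{OPT}$. The policy runs in polynomial time and never selects more than $k$ nodes.*

**Proof outline.** We describe a fractional solution by a *plan*, and each plan assigns a payoff to every block. Lemma 3.3 shows that a plan has high value unless the cells of the optimum earn more than the plan's own blocks. Lemma 3.4 shows that online learning rules this out on average. Lemma 3.5 shows that the value survives when a plan is rounded to fit the budget. A final trimming step removes an overspend of $O(\epsilon k)$.

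**Definition 3.2.** Fix $R$. A *block* of parent $i$ is a triple $(A,q,D)$ with $A,D\subseteq R\cap\mathcal N(i)$, $|A|\le d$, and an integer $q\ge|D|$. Its *size* is $|A|+q$. It is *small* if $q=0$. Otherwise it is *large*, and we require its size to be at most $\beta t$. The *charge* $\chi$ of a small block is its size, and that of a large block is its size divided by $\beta$.

A *plan* consists of $x\in\mathbb R_+^X$ with $|x|=\sigma$ and a distribution $\mu_i$ over the blocks of each parent $i$. We write $\mu=\sum_ix_i\mu_i$ and $\mu[g]=\sum_ix_i\,\mathbb E_{\mu_i}g$. The plan is *admissible* if $\mu[\chi]\le t$.

For an admissible plan, let $\Xi$ be a Poisson process of blocks with intensity $\mu$, and let $C$ be the expected total size of its small blocks. The plan uses the least $B\in\mathcal B$ with $B\ge t-C$, together with the schedule of $B$, the reserve $y=y^B$ and the price $\pi=\pi_B$. If $Z$ is the total size of the large blocks of $\Xi$, then
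$$\mathbb EZ\le\beta B,\qquad t\le B+C\le(1+\epsilon)t.\tag{5}$$

**Value and payoffs.** Give each block of $\Xi$ an independent uniform mark $\theta\in[0,1]$. For $v\in\{0,1,2,3\}$ and $0\le\tau\le s_v$, let
$$H_v(\tau)=Y(r_vy)\ \cup\bigcup_{\tau<\theta\le s_v}A\ \cup\bigcup_{\tau<\kappa\theta}D,$$
where the unions range over the blocks of $\Xi$, and $Y(r_vy)$ is independent of $\Xi$. As $\tau$ decreases, this set grows from the reserve alone, and the sets $D$ enter near the end. Put
$$\phi_v(\tau)=\mathbb Ef(H_v(\tau)),\qquad\mathrm{val}(\mu)=\sum_v\omega_v\phi_v(0).$$
The *payoff* of a block is
$$P(A,q,D)=\sum_v\omega_v\int_0^{s_v}e^{-\tau}\,\mathbb Ef_{H_v(\tau)}(A)\,d\tau+g_A(D)-\pi|A|\cdot\mathbf 1[q=0],$$
where
$$g_A(D)=\frac1\kappa\sum_v\omega_v\int_0^\kappa e^{-\tau}\,\mathbb Ef_{H_v(\tau)\cup A}(D)\,d\tau.$$
For an inadmissible plan, set $\mathrm{val}(\mu)=0$, $g_A=0$ and $P=-\chi f(R)/(\epsilon k)$.

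In both cases $P(A,q,D)=P(A,q,\emptyset)+g_A(D)$, and $g_A$ is normalized, monotone and submodular. By sampling, $P$ and the marginals of $g_A$ have unbiased estimates bounded in absolute value by $M(R)=O_\epsilon\big(1+\sum_{j\in R}f(j)\big)$.

### 3.1 The Algorithm

Add to $X$ a dummy parent with no neighbors. A parent with no neighbor in $R$ uses only the empty block, whose payoff is zero. We run copies of Hedge for a polynomial number $U$ of iterations, feeding each copy unbiased estimates of its gains.

**Second-stage learners.** Given $R$ and vectors $x^1,x^2,\dots$, two kinds of learners produce plans $\mu^1,\mu^2,\dots$.

- For each parent $i$, each set $A$ and each position $1\le q\le t$, a *position learner* draws a node of $R\cap\mathcal N(i)$. Let $D_q$ be the set of independent draws at positions $1,\dots,q$, with $D_0=\emptyset$. At position $q$, the gain of node $j$ is $\mathbb E[g_A(D_{q-1}\cup\{j\})-g_A(D_{q-1})]$.
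- For each parent $i$, a *block learner* draws an allowed pair $(A,q)$. The gain of this pair is $\mathbb EP(A,q,D_q)$.

In iteration $u$, let $\mu_i^u$ be the law of $(A,q,D_q)$. With $x^u$ this determines the plan $\mu^u$, whose payoffs $P^u$ and functions $g_A^u$ define the gains in that iteration. Admissibility and $B$ are computed directly from the weights of the block learners. An iteration takes time $n^{O(d)}$.

**The first-stage learner.** One further learner has the parents as its experts, and its distribution in iteration $u$ is $x^u/\sigma$. The gain of parent $i$ is the mean of $\mathbb E_{\mu_i^u}P^u$ over $R$ and the coins of the second-stage learners. To estimate it, we draw a fresh $R$ and run the second-stage learners on $x^1,\dots,x^u$. With the importance sampling of Appendix B, these estimates are bounded by $O_\epsilon(n)$.

> **Algorithm 1: ElasticSeeding**
>
> *First stage.*
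> 1. Compute $S_0$, the reserves and the prices by Lemma 2.3. Compute $x^1,\dots,x^U$.
> 2. Choose $u\in\{1,\dots,U\}$ uniformly, and take $\mathrm{Pois}(x_i^u)$ copies of each parent $i$, independently. Let $S$ consist of $S_0$ and all parents that have a copy.
>
> *Second stage.*
>
> 3. Generate $R^0$ and $R$. Run the second-stage learners for $R$ on $x^1,\dots,x^u$. If $\mu^u$ is inadmissible, seed nothing and stop.
> 4. Let each copy of $i$ draw a block from $\mu_i^u$. Let $Q$ be the union of $A\cup D$ over the large blocks, and let $Z$ be their total size. The load is $z=Z/B$ in Schedule I and $z=Z/t$ in Schedule II.
> 5. Start with $T=Q$. If $z\le1$, add $Y((1-z)y)$, drawn inside $R^0$, and add each small block independently with probability $s(z)$.
> 6. Seed $T$ if $|T|\le(1+3\epsilon)t$, and otherwise seed nothing.

In Step 5 we keep each $j\in R^0$ with probability $(1-e^{-(1-z)y_j})/(\epsilon p_j)$, which is at most one by Lemma 2.3(a). Since $R^0$ is independent of the plan and the blocks, the resulting set has the stated law. The copies are independent of $R$, so given $R$ and $\mu^u$, the blocks form a Poisson process with intensity $\mu^u$.

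### 3.2 Analysis

Fix $R$ and take the decomposition of Lemma 2.4. Put $q_c=0$ for a small cell and $q_c=\lfloor\beta|T_c^*|\rfloor-|A_c|$ for a large cell. Then $(A_c,q_c,\emptyset)$ is a block of the cell's parent, with charge at most $|T_c^*|$. For a large cell $q_c\ge(\beta-2\epsilon)|T_c^*|$, so for small $\epsilon$,
$$1-e^{-q_c/|L_c|}\ge\kappa.\tag{6}$$
Define the *benchmark payoff* of the cell by
$$P_c^*=P(A_c,q_c,\emptyset)+\kappa\,g_{A_c}(L_c).$$

**Lemma 3.3.** *For every $R$ and every plan $\mu$,*
$$\sum_cP_c^*-\mu[P]\ge(0.571-\epsilon)V(R)-\mathrm{val}(\mu)-\xi(R)-4\epsilon.$$

*Proof.* The cells have total charge at most $t-\epsilon k$. If $\mu$ is inadmissible, the left side is therefore at least $f(R)\ge V(R)$, and we are done.

Suppose that $\mu$ is admissible. Write $V=V(R)$ and $A^*=\bigcup_cA_c$. Let $W(r)=\mathbb Ef(Y(ry)\cup A^*)$, which is concave in $r$.

*The plan's own payoff.* Fix $v$ and let $\tau$ decrease from $s_v$ to $0$. Consider a block with mark $\theta$, and let $H'$ be the process $H_v$ formed without it. If $\theta\le s_v$, this block makes $f(H_v)$ jump by $f_{H'(\theta)}(A)$ at time $\theta$. At time $\kappa\theta$ it causes a jump of at least $f_{H'(\kappa\theta)\cup A}(D)$.

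Weight a jump at time $\tau$ by $e^{-\tau}$. By integration by parts, the expected sum of the weighted jumps is
$$\phi_v(0)-e^{-s_v}F(r_vy)-\int_0^{s_v}e^{-\tau}\phi_v(\tau)\,d\tau.$$
By the Mecke equation, we may also compute this expectation by integrating over the block and its mark, with an independent copy of $H_v$ in place of $H'$. The time $\kappa\theta$ has density $1/\kappa$ on $[0,\kappa]$. Summing over $v$ with weights $\omega_v$ therefore gives
$$\mu[P]+\pi C\le\mathrm{val}(\mu)-\sum_v\alpha_vF(r_vy)-\sum_v\omega_v\int_0^{s_v}e^{-\tau}\phi_v(\tau)\,d\tau.\tag{7}$$

*The benchmark payoff.* Let $H=H_v(\tau)$. For $\tau<\kappa$ we use
$$\sum_c\mathbb E\big[f_H(A_c)+f_{H\cup A_c}(L_c)\big]=\sum_c\mathbb Ef_H(T_c^*)\ge V-\phi_v(\tau).$$
For $\tau\ge\kappa$ we use
$$\sum_c\mathbb Ef_H(A_c)\ge\mathbb Ef(H\cup A^*)-\phi_v(\tau)\ge W(r_v)-\phi_v(\tau).$$
The small cells contain at most $t-|L|$ nodes of $T^*(R)$. Hence
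$$\sum_cP_c^*+\pi(t-|L|)\ge(1-e^{-\kappa})V\sum_v\omega_v+\sum_v\gamma_vW(r_v)-\sum_v\omega_v\int_0^{s_v}e^{-\tau}\phi_v(\tau)\,d\tau.\tag{8}$$
Subtracting (7) from (8) and using $C\ge t-B$, we obtain
$$\sum_cP_c^*-\mu[P]+\mathrm{val}(\mu)\ge(1-e^{-\kappa})V\sum_v\omega_v+\sum_v\gamma_vW(r_v)+\sum_v\alpha_vF(r_vy)+\pi|L|-\pi B.\tag{9}$$

*The price terms.* Submodularity gives $\mathbb Ef_{Y(ry)}(L)\ge V-W(r)$. By Lemma 2.4 and $\nu\le1$,
$$\pi|L|\ge V\Big(\int_0^\ell\nu-\epsilon\Big)-\int_0^\ell\nu W-\xi(R).$$
By Lemma 2.3(b) and $F(\ell y)\le W(\ell)$,
$$\pi B\le\sum_v\alpha_vF(r_vy)+mW(\ell)+4\epsilon.$$
The right side of (9) is thus at least
$$(\rho-\epsilon)V+\Big[\sum_v\gamma_vW(r_v)-\int_0^\ell\nu W-mW(\ell)\Big]-\xi(R)-4\epsilon.$$
By Lemma 2.2 the bracket is nonnegative and $\rho\ge0.571$. ∎

Next we show that the learners match the benchmark. Let $P_c^{*,u}$ be the benchmark payoff under the plan $\mu^u$.

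**Lemma 3.4.** *For a sufficiently large polynomial $U$,*
$$\mathbb E\Big[\sum_cP_c^{*,u}-\mu^u[P^u]\Big]\le\epsilon,$$
*where the expectation is over a uniform $u$, over $R$, and over all coins.*

*Proof.* Every learner has $n^{O(d)}$ experts. Its expected average regret is therefore at most $\delta=O_\epsilon(\sqrt{\log n/U})$ times the bound on its estimates.

Fix $R$ and a cell $c$ with parent $i$. The objects $A_c$, $L_c$ and $q_c$ do not depend on the iteration or on the learners' coins. Suppose first that $c$ is large, and consider the position learners of $(i,A_c)$. Put
$$\bar g_q=\mathbb E[g^u_{A_c}(D_q)\mid R],\qquad\bar g=\mathbb E[g^u_{A_c}(L_c)\mid R].$$
As in [16], compare the learner at position $q$ with each node of $L_c$ and average. Submodularity gives
$$\bar g_q-\bar g_{q-1}\ge\frac{\bar g-\bar g_{q-1}}{|L_c|}-\delta M(R).$$
By induction and (6), $\bar g_{q_c}\ge\kappa\bar g-t\delta M(R)$. Comparing the block learner with the pair $(A_c,q_c)$ now gives
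$$\mathbb E[P_c^{*,u}\mid R]\le\mathbb E\big[\mathbb E_{\mu_i^u}P^u\mid R\big]+(t+1)\delta M(R).$$
For a small cell the same inequality follows from the block learner alone.

Take expectations over $R$, noting that $\mathbb EM(R)=O_\epsilon(n)$ (Appendix B). The cells and their parents do not depend on $R$. For every parent $i$, the first-stage learner guarantees
$$\mathbb E\big[\mathbb E_{\mu_i^u}P^u\big]\le\frac1\sigma\,\mathbb E\,\mu^u[P^u]+O_\epsilon(\delta n).$$
Applying this to the dummy parent shows that the right side is nonnegative. Summing over the at most $\sigma$ cells therefore bounds the expectation in the lemma by $O_\epsilon(\delta n^3)$. This is at most $\epsilon$ for a large polynomial $U$. ∎

It remains to account for the random size of the large blocks.

**Lemma 3.5.** *Given $R$ and an admissible plan $\mu$, Steps 4–6 seed a set of expected value at least $(1-\epsilon)\,\mathrm{val}(\mu)$.*

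*Proof.* For $w\in[0,1]$, let $I_w$ be the union of $Y((1-w)y)$ and the small blocks, each kept with probability $s(w)$. Let $I_w=\emptyset$ for $w>1$. These sets are independent of the large blocks, and we couple them so that they shrink as $w$ grows. Put
$$\psi(w,Q)=\mathbb E[f_Q(I_w)\mid Q],\qquad\bar\psi(w)=\mathbb E\,\psi(w,Q).$$
We can couple $H_v(0)$ so that it is contained in $Q\cup I_{v/h}$. Hence
$$\mathrm{val}(\mu)\le\Big(\sum_v\omega_v\Big)\mathbb Ef(Q)+\sum_v\omega_v\bar\psi(v/h).\tag{10}$$

*Small items fit.* Condition on the large blocks and suppose that $z\le1$, which implies $Z\le t$. The expected total size of everything chosen in Step 5 is at most
$$Z+(1-z)(1+\epsilon)B+s(z)C\le(1+2\epsilon)t,$$
by (5) and the definition of $z$ in each schedule. The reserve points and the kept small blocks form a Poisson process of items of size at most $d$, so their total size has variance at most $2dt$. For large $k$, Chebyshev's inequality shows that with probability at least $1-\epsilon$ they fit within the limit of Step 6, even with one more item added. Apply Lemma A.1 to $f(Q\cup\cdot)$. If instead $z>1$ and $Z\le t$, the set $Q$ is seeded. The expected value of the seeded set is therefore at least
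$$(1-\epsilon)\Big(\mathbb E\big[f(Q)\mathbf 1[Z\le t]\big]+\mathbb E\,\psi(z,Q)\Big).\tag{11}$$
We compare the two terms of (11) with those of (10).

*Decoupling the load.* Let $w_1<\dots<w_N$ be the possible values of $z$ in $[0,1]$, and let $w_{N+1}=2$. Then
$$\psi(z,Q)=\sum_{i=1}^N\mathbf 1[z\le w_i]\,\big(\psi(w_i,Q)-\psi(w_{i+1},Q)\big).$$
Each difference is the expected marginal value of $I_{w_i}$ given $Q\cup I_{w_{i+1}}$. Thus both factors of each term are nonincreasing when a large block is added. Harris's inequality gives $\mathbb E\,\psi(z,Q)\ge\mathbb E\,\bar\psi(z)$.

*The worst load is Poisson.* In both schedules $hz$ is a compound Poisson sum whose jumps lie in $[0,1]$ and whose mean is at most $2/3$. In Schedule I, a jump is at most $4\beta t/B\le1$, and by (5) the mean is at most $4\beta$. In Schedule II, a jump is at most $6\beta=1$, and the mean is at most $B/t$.

Round each jump randomly to $0$ or $1$, preserving its mean. The rounded sum is Poisson with mean at most $2/3$. By Jensen's inequality, every concave nonincreasing function $\tilde\psi$ therefore satisfies
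$$\mathbb E\,\tilde\psi(z)\ge\mathbb E\,\tilde\psi\big(\mathrm{Pois}(2/3)/h\big).$$

On $[0,1]$, the function $\bar\psi$ is nonnegative, nonincreasing and concave, because the intensities of all items of $I_w$ are affine and nonincreasing in $w$. Let $\tilde\psi$ interpolate $\bar\psi$ linearly at $0,1/h,2/h,3/h$, and then continue along the line through $(1,0)$. This function is concave and nonincreasing, and $\tilde\psi\le\bar\psi$ on $[0,\infty)$. By the definition of the weights $\omega_v$,
$$\mathbb E\,\psi(z,Q)\ge\mathbb E\,\tilde\psi\big(\mathrm{Pois}(2/3)/h\big)=\sum_v\omega_v\bar\psi(v/h).$$

*Large blocks fit.* The sum $6Z/t$ has jumps in $[0,1]$ and mean at most $B/t$. The same rounding argument gives
$$\Pr[Z>5t/6]\le\mathbb E(6Z/t-4)_+\le\mathbb E\big(\mathrm{Pois}(B/t)-4\big)_+.$$
The last quantity is below $0.0044$ when $B\le t$, and below $0.0008$ when $B\le2t/3$. In each schedule it is thus smaller than $1-\sum_v\omega_v$. A large block has size at most $t/6$, so Lemma A.1 gives
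$$\mathbb E\big[f(Q)\mathbf 1[Z\le t]\big]\ge\Big(\sum_v\omega_v\Big)\mathbb Ef(Q).$$
The lemma now follows from (10) and (11). ∎

**Proof of Theorem 3.1.** Lemmas 3.3 and 3.4, together with (2) and $\mathbb E\,\xi\le\epsilon$, give
$$\mathbb E\,\mathrm{val}(\mu^u)\ge(0.571-\epsilon)(1-\epsilon)\mathrm{OPT}-6\epsilon.$$
By Lemma 3.5 and $\mathrm{OPT}\ge1/2$, Algorithm 1 has expected value at least $(0.571-O(\epsilon))\mathrm{OPT}$.

We now enforce the budget exactly. Let $t'=\lfloor(1+3\epsilon)t\rfloor$ and $\Delta=(|S|+t'-k)_+$, which is known before any parent is selected. If $\Delta>k/2$, select nothing. If $0<\Delta\le k/2$, then one of $|S|$ and $t'$ is at least $k/2$, and we proceed as follows.

- If $|S|\ge k/2$, assign each node of $\mathcal N(S)$ to one of its parents in $S$. Discard $\Delta$ random parents, and later discard the seeds assigned to them. The states of unobserved nodes are sampled, as before.
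- Otherwise, place the seeds in $t'$ slots and discard $\Delta$ random slots.

The resulting policy is always feasible. By (1) it retains at least a $1-2\Delta/k$ fraction of the value. Since $|S|\le\epsilon k+\mathrm{Pois}(\sigma)$ and $\sigma+t=(1+2\epsilon)k$, we have $\mathbb E\Delta^2=O(\epsilon^2k^2)$ for large $k$. By Lemma 2.1(a) and the Cauchy–Schwarz inequality, the loss is at most
$$\mathbb E\big[(2\Delta/k)\cdot O(1+|S|/k)\big]=O(\epsilon).$$
Guessing and sampling lose another $O(\epsilon)$ (Appendix B). For a sufficiently small constant $\epsilon$, the ratio $0.571-O(\epsilon)$ is at least $0.57$. ∎

## A Poisson processes and Hedge

Let $\Xi$ be a Poisson process with finite intensity $\mu$.

**Mecke equation** [10, Theorem 4.1]. For every nonnegative measurable $g$,
$$\mathbb E\sum_{o\in\Xi}g(o,\Xi-o)=\int\mathbb E\,g(o,\Xi)\,d\mu(o).$$

**Harris's inequality** [10, Chapter 20]. If $g_1$ and $g_2$ are bounded functions of $\Xi$ that do not increase when a point is added, then $\mathbb E[g_1g_2]\ge\mathbb Eg_1\,\mathbb Eg_2$.

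**Lemma A.1.** *Suppose that each point of $\Xi$ carries a set of nodes. Let $g$ be nonnegative, monotone and submodular, and write $g(\Xi)$ for its value on the union of these sets. Let $\mathcal E$ be an event preserved by deleting points, with $\Pr[\Xi+o\in\mathcal E]\ge\lambda$ for every possible point $o$. Then $\mathbb E[g(\Xi)\mathbf 1_{\mathcal E}]\ge\lambda\,\mathbb Eg(\Xi)$.*

*Proof.* Order the points by independent uniform marks. Write $g(\Xi)$ as $g(\emptyset)$ plus the marginals $g_{\Xi_{<o}}(o)$ of the points with respect to their predecessors. By the Mecke equation,
$$\mathbb E[g(\Xi)\mathbf 1_{\mathcal E}]=g(\emptyset)\Pr[\mathcal E]+\int\mathbb E\big[\mathbf 1[\Xi+o\in\mathcal E]\,g_{\Xi_{<o}}(o)\big]\,d\mu(o),$$
where the integral is over marked points. Both factors in the integrand are nonincreasing in $\Xi$, and $\Pr[\mathcal E]\ge\lambda$. Harris's inequality and a second use of the Mecke equation finish the proof. ∎

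**Hedge** [7]. With $N$ experts and any sequence of $U$ gain vectors in $[-M,M]^N$, the average gain of Hedge is at least that of every expert minus $O(M\sqrt{\log N/U})$. The bound holds for every sequence, so the gains may depend on the current distribution. If Hedge receives conditionally unbiased estimates in $[-M,M]^N$, taking expectations gives the same bound for the true gains against each fixed expert.

## B Sampling and guessing

Selecting one parent and waiting for one neighbor is a feasible policy, so $p_jf(j)\le\mathrm{OPT}$. Hence $\Omega=\sum_jp_jf(j)$ satisfies $\mathrm{OPT}\le\Omega\le n\,\mathrm{OPT}$. In particular $\mathbb EM(R)=O_\epsilon(n)$.

**Importance sampling.** Consider the law of $R$ reweighted in proportion to $1+\sum_{j\in R}f(j)$. It is an explicit mixture of the original law and the laws conditioned on $j\in R$, so we can sample from it. An estimate bounded by $M(R)$, multiplied by the likelihood ratio, is unbiased for the original law and bounded by $O_\epsilon(n)$. The first-stage learner uses these estimates.

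**Guessing.** There are at most $k+1$ values of $|S^*|$ and $O(\log n)$ relevant scales for $\mathrm{OPT}$, and we try them all. We discard a guess if the procedure of Lemma 2.3 fails to complete its highest price or exceeds its bounds on rounds or extensions. Every remaining guess yields a feasible policy.

To evaluate a policy, we reweight the realization in proportion to the sum of $f(j)$ over its nodes. The resulting unbiased estimates lie in $[0,\Omega]$. Polynomially many samples thus identify, with probability at least $1-\epsilon$, a policy within $\epsilon\,\mathrm{OPT}$ of the best candidate. The same method compares first-stage sets when $k$ is constant.

**Errors in Lemma 2.3.** Let $\delta=n^{-3}$. The derivative $\partial_j\Phi(y)$ is the mean of a variable in $[0,f(j)]$ that we can sample, so we can estimate it within $\delta f(j)$. For $y\le p$, the identity
$$F(ry)=\sum_j(1-e^{-ry_j})\,\mathbb Ef_{Y(ry)\cap\{j':\,j'<j\}}(j)$$
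lets us estimate $\Phi$ and $G$ within $O(\delta n)$. Polynomially many samples make the failure probability exponentially small.

We compute an extension by raising coordinate $j$ in steps of $\delta p_j$, shortening the last step if necessary, while its estimated derivative exceeds $\pi$. One step changes that derivative by at most $6\delta f(j)$. Thus (4) holds with $\pi+\delta f(j)$ in place of $\pi$, and each bound on the gain of an extension holds up to $O(\delta n)$. Over at most $k$ extensions these errors total $O(1/n)$, which the slack in the proof absorbs.

In part (c), we define $\eta_j^B$ using the threshold $\pi_B+\delta f(j)$. This adds at most $\delta\sum_{j\in R}f(j)$ to $\xi(R)$, and so at most $\delta n$ to its mean. Part (b) holds up to an additional $O(\delta n)$. Finally, all real numbers are kept to polynomially many bits, which changes values by an exponentially small amount.
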